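\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathop{\mathbb{E}}}

\title{Freezing Without Flows: Why One Cancellation Is Enough to Replace Feature Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Sernau says that in an infinite width model, updates to the features can be replaced by updates to the last layer, with no effect on behavior or learning dynamics. The original argument splits each update into infinitesimal steps and follows them with the continuity equation. We show that the theorem follows from cancelling one density. The proof is exact for updates of any size, handles a whole training run at once, and needs no differentiability. We also show that the resulting last layer is in general the only possible one. For updates that leave no density, agreement on all inputs can be impossible, but a short linear algebra argument still gives agreement on any finite dataset when the features are continuous.
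\end{abstract}

\section{Introduction}

Infinite width models in the Neural Tangent Kernel (NTK) regime \cite{ntk} keep the features they were initialized with \cite{yanghu}. The main theorem of Sernau \cite[Theorem 1]{sernau} says that this costs nothing in expressiveness. If the feature weights have a totally supported, differentiable density, then whatever training does to them can be done by the last layer instead.

The original proof, which is the only one we know of, treats the weights as a fluid. It reduces to infinitesimal steps, applies the continuity equation, rewrites the result using the product rule and the score function, and absorbs the first-order change into the last layer. A finite update then has to be assembled from infinitely many such steps.

But why follow the weights at all? The output depends only on the \emph{product} of the density and the last layer. To freeze the first factor, we divide the product by it.

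This is importance weighting, and the idea is not ours. Rahimi and Recht \cite{kitchen} divide by the sampling density to obtain the coefficients of random features, and Bach \cite{bach} uses importance weights to change the distribution that features are drawn from. The closest work is that of Fang, Gu, Zhang and Zhang \cite[Sections 3.2 and 5.1]{fang}, building on \cite{fang2}. On the way to a convex formulation of training, they observe that reweighting the hidden units and rescaling their outgoing weights leaves a network's output unchanged. Our contribution is to notice that this identity, applied at every time against the \emph{initial} density, proves all of Sernau's theorem, and to determine how far the theorem extends.

The complete proof is in Section \ref{sec:main} and uses nothing that comes after it. Section \ref{sec:limits} examines the hypotheses. For completeness, Section \ref{sec:adam} condenses the proof of the other theorem of \cite{sernau}, the kernel formula for ADAM*.

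\section{Notation: Models and Training Runs}

As in \cite{sernau}, each weight vector \(\omega\in\R^S\) defines a feature \(g_\omega:X\to\R\) on an arbitrary input space \(X\). A \emph{model} is a probability distribution \(\Omega\) on \(\R^S\) together with a last layer \(\hat M:\R^S\to\R^E\). It computes
\begin{equation}\label{model}
    f_{\Omega,\hat M}(x)=\Ex_{\omega\sim\Omega}\left[g_\omega(x)\hat M(\omega)\right].
\end{equation}
All functions of \(\omega\) are measurable, and it is part of being a model that \eqref{model} converges absolutely for each \(x\).

A distribution with density \(\rho\) is \emph{totally supported} if \(\rho>0\). This is the sense used in \cite{sernau}, where the proof takes \(\log\rho\). Positivity almost everywhere is enough for us, since we may change \(\rho\) on a null set.

\subsection{What counts as an update}

In \cite{sernau}, an update to \(\Omega\) lets its density flow along a vector field. We allow the density to be replaced by any other density.

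\begin{defn}[Training run]\label{run}
A training run is a family of models \((\Omega_t,\hat M_t)\), indexed by discrete or continuous time \(t\ge0\), in which each \(\Omega_t\) has a density \(\rho_t\). It is frozen if \(\Omega_t=\Omega_0\) for all \(t\).
\end{defn}

This includes every flow of densities, with any last layer updates mixed in. For instance, moving the weights by a diffeomorphism \(\Phi\) turns \(\rho\) into the density \((\rho\circ\Phi^{-1})\,|\det D\Phi^{-1}|\). The rows of the last layer may stay where they are or travel with their weights. The later densities may vanish or be discontinuous, and the optimizer that picks them may use data, randomness and the whole past of the run.

The \emph{behavior} of the run at time \(t\) is the function \(f_t=f_{\Omega_t,\hat M_t}\), and its \emph{learning dynamics} are the path \(t\mapsto f_t\).

\section{A Simpler Freezing Argument}\label{sec:main}

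Here is Sernau's theorem, with the differentiability assumption removed and the replacement written out.

\begin{thm}\label{main}
Let \((\Omega_t,\hat M_t)\) be any training run with \(\Omega_0\) totally supported, and set
\begin{equation}\label{ratio}
    \hat W_t=\frac{\rho_t}{\rho_0}\,\hat M_t .
\end{equation}
Then \((\Omega_0,\hat W_t)\) is a frozen run that starts from the same model and computes the same function at every time. Thus arbitrary updates to \(\Omega\) can be replaced by last layer updates, with the same behavior, learning dynamics and final quality.
\end{thm}

\begin{proof}
We have \(\hat W_0=\hat M_0\), and for every \(t\) and \(x\),
\begin{equation*}
    f_{\Omega_0,\hat W_t}(x)
    =\int g_\omega(x)\,\frac{\rho_t(\omega)}{\rho_0(\omega)}\hat M_t(\omega)\,\rho_0(\omega)\,d\omega
    =\int g_\omega(x)\,\hat M_t(\omega)\,\rho_t(\omega)\,d\omega
    =f_t(x).
\end{equation*}
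The integrands are equal, so the first integral converges absolutely because the second does. The two runs therefore trace the same path \(t\mapsto f_t\). In particular they have the same training and test losses at every time, and the same limits whenever these exist.
\end{proof}

The replacement can be made while training. Whenever the optimizer would move from \((\rho_s,\hat M_s)\) to \((\rho_t,\hat M_t)\), it records the new pair in its own state and adds \((\rho_t\hat M_t-\rho_s\hat M_s)/\rho_0\) to the last layer. If \(\rho_s>0\), it only needs to remember \(\rho_s\), since \(\hat M_s=\rho_0\hat W_s/\rho_s\). An update to the features alone is then
\begin{equation}\label{step}
    \hat W_t=\frac{\rho_t}{\rho_s}\,\hat W_s .
\end{equation}
Because the functions agree on all of \(X\), the model may also be one block of a larger network. The other blocks see the same activations and the same gradients, so their training is unaffected.

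The rule in \cite{sernau} is the linearization of \eqref{step}. If \(\hat M\) is held fixed and positive densities solve \(\partial_t\rho_t=-\nabla\cdot(\rho_tV)\), then differentiating \eqref{ratio} gives
\begin{equation}\label{ode}
    \partial_t\hat W_t=-\left(\nabla\cdot V+V\cdot\nabla\log\rho_t\right)\hat W_t .
\end{equation}
Sernau's update is one Euler step of \eqref{ode}, so it too has to remember the current density. Formula \eqref{ratio} is the exact solution, which is why we had no limit to take and no error terms to add up.

\section{How Arbitrary Can an Update Be?}\label{sec:limits}

One might hope for a different construction, or for a version of the theorem under a looser reading of ``arbitrary'' and ``totally supported.'' Cosine features rule out both.

\begin{thm}\label{forced}
Let \(X=\R^S\times\R\) and \(g_\omega(a,b)=\cos(a\cdot\omega+b)\). If two models \((\Omega,\hat W)\) and \((\Omega',\hat M')\) compute the same function, then \(\hat W\,d\Omega=\hat M'\,d\Omega'\) as \(\R^E\)-valued measures.
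\end{thm}

\begin{proof}
Absolute convergence at the input \((0,0)\) shows that both measures are finite. The inputs \((a,0)\) and \((a,-\pi/2)\) give the real and imaginary parts of their Fourier transforms at \(a\). A finite signed measure is determined by its Fourier transform, and we apply this to each coordinate.
\end{proof}

So for these features, \eqref{ratio} is the only last layer that works, up to null sets. Every proof of Theorem \ref{main} has to arrive at it.

Now take \(S=E=1\) and \(\hat M'=1\). A frozen copy of \((\Omega',1)\) can exist only if every \(\Omega\)-null set is \(\Omega'\)-null. This fails if \(\Omega\) has a density and the update sends all weights to one point, so Definition \ref{run} cannot admit all distributions.

It can also fail if we only ask \(\Omega\) to give mass to every nonempty open set. Let \(C\subset[0,1]\) be a closed, nowhere dense set of positive length, and give \(\Omega\) a smooth density that vanishes exactly on \(C\). Shifting the weights by \(2\) puts positive mass on \(C\), where \(\Omega\) has none.

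\subsection{Finite datasets need no densities}

Both counterexamples rely on infinitely many inputs. On a finite list \(x_1,\dots,x_n\), such as the training and test sets together, even the looser reading of the theorem is true for continuous features.

Assume that each \(g_\omega(x)\) is square integrable under \(\Omega\), so that the NTK \(\Theta(x,x')=\Ex_{\omega\sim\Omega}[g_\omega(x)g_\omega(x')]\) exists. Write \(G_\omega=(g_\omega(x_1),\dots,g_\omega(x_n))^\top\). Let \(K=\Ex_{\omega\sim\Omega}[G_\omega G_\omega^\top]\) be the kernel matrix and \(K^+\) its pseudoinverse. We borrow the null vector argument that is commonly used to show such matrices are nonsingular, as in \cite{du}.

\begin{thm}\label{finite}
Suppose that \(\Omega\) gives mass to every nonempty open set and that \(G_\omega\) is continuous in \(\omega\). Let \((\Omega,\hat M)\) be updated to any model \((\Omega',\hat M')\), and let \(F,F'\in\R^{n\times E}\) list the outputs on \(x_1,\dots,x_n\) before and after. Then the last layer
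\begin{equation*}
    \hat W(\omega)=\hat M(\omega)+(F'-F)^\top K^+G_\omega
\end{equation*}
produces the outputs \(F'\) with \(\Omega\) frozen.
\end{thm}

\begin{proof}
If \(Ka=0\), then \(\Ex_{\omega\sim\Omega}[(a^\top G_\omega)^2]=a^\top Ka=0\). The set where \(a^\top G_\omega\ne0\) is open and has no mass, so it is empty. By \eqref{model}, \(a^\top F=a^\top F'=0\). Since \(K\) is symmetric, the columns of \(F'-F\) lie in its range. The frozen outputs are therefore
\begin{equation*}
    \Ex_{\omega\sim\Omega}\left[G_\omega\hat W(\omega)^\top\right]=F+KK^+(F'-F)=F'. \qedhere
\end{equation*}
\end{proof}

Taking \((\Omega',\hat M')\) to be the model at each time in turn reproduces the whole course of training on these inputs.

\section{ADAM* in Kernel Form}\label{sec:adam}

The second theorem of \cite{sernau} is independent of the first. It concerns a variant of ADAM \cite{adam} whose second moment is averaged over the features. We keep \(\Omega\) frozen and the features square integrable. Let \(\delta_j\in\R^E\) be the gradient of the loss on example \((x_j,y_j)\) with respect to the model's output, evaluated just before step \(j\).

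\begin{defn}[ADAM*]
Fix \(\beta_1,\beta_2\in[0,1)\), and let \(J_j(\omega)=g_\omega(x_j)\delta_j\) and \(m_0=v_0=0\). Step \(j\) adds \(u_j\) to \(\hat M\), where
\begin{align*}
    m_j&=\beta_1m_{j-1}+(1-\beta_1)J_j, &
    v_j&=\beta_2v_{j-1}+(1-\beta_2)\Ex_{\omega\sim\Omega}\left[J_j(\omega)^2\right],\\
    s_j&=\frac{1}{1-\beta_1^j}\left(\frac{v_j}{1-\beta_2^j}\right)^{-1/2}, &
    u_j&=-\alpha\, m_js_j .
\end{align*}
Operations are coordinatewise, and we read \(0^{-1/2}\) as \(0\).
\end{defn}

\begin{thm}\label{adamthm}
Starting from \(\hat M=0\), after \(t\) steps of ADAM* the model computes
\begin{equation*}
    f(x)=-\alpha\sum_{i=1}^t\Theta(x,x_i)\,\delta_i\,c_i,
    \qquad c_i=(1-\beta_1)\sum_{j=i}^t\beta_1^{j-i}s_j,
\end{equation*}
and the second moments satisfy \(v_j=\beta_2v_{j-1}+(1-\beta_2)\Theta(x_j,x_j)\delta_j^2\).
\end{thm}

The proof in the appendix is Sernau's, shortened by working with \(\hat M\) throughout. The normalization matters here. At finite width \(H\), the steps in \cite{sernau} are added to \(M=\hat M/\sqrt H\), whose gradient is \(J_j/\sqrt H\). Rescaling all gradients by a positive constant does not change \(u_j\), so that procedure is ours with step size \(\alpha\sqrt H\). The displayed formula, which is the one stated in \cite{sernau}, corresponds to step size \(\alpha/\sqrt H\) on \(M\).

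\section{A Worked Example}

Let \(S=E=1\), \(g_\omega(x)=(\omega x)^2\) and \(\hat M=1\), with \(\Omega\) a standard Gaussian. Shifting every weight by \(\alpha\) changes the output from \(x^2\) to \((1+\alpha^2)x^2\). Theorem \ref{main} reproduces this exactly with
\begin{equation*}
    \hat W(\omega)=e^{\alpha\omega-\alpha^2/2}.
\end{equation*}
One Euler step of \eqref{ode} gives \(1+\alpha\omega\) instead, and leaves the output at \(x^2\).

The example also shows what freezing costs. The second moment of \(\hat W\) under \(\Omega\) is \(e^{\alpha^2}\), so a moderate movement of the features can turn into a very large last layer. This is consistent with the lower bounds of Yehudai and Shamir \cite{ys} for finitely many random features. Theorem \ref{main} provides last layer updates that imitate feature learning at infinite width. It does not say that they are cheap at finite width, or that plain gradient descent on the last layer takes the same path.

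\appendix

\section{Appendix}

\begin{proof}[Proof of Theorem \ref{adamthm}]
Since \(\delta_j\) does not depend on \(\omega\), we have \(\Ex_{\omega\sim\Omega}[J_j(\omega)^2]=\Theta(x_j,x_j)\delta_j^2\), which gives the recursion for \(v_j\). The gradient \(J_i\) enters each \(m_j\) with \(j\ge i\), with coefficient \((1-\beta_1)\beta_1^{j-i}\). Collecting its contributions,
\begin{equation*}
    \hat M(\omega)=-\alpha\sum_{j=1}^t m_j(\omega)s_j=-\alpha\sum_{i=1}^t g_\omega(x_i)\,\delta_i\,c_i .
\end{equation*}
No \(c_i\) depends on \(\omega\), so multiplying by \(g_\omega(x)\) and taking expectations gives the formula.
\end{proof}

\end{document}
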